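# How Many Layers Are Needed to Cluster a Mixture Multilayer Network Efficiently?

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies the Mixture Multilayer Stochastic Block Model, in which $L$ sparse networks on $n$ common nodes belong to $M$ unknown types. We determine, up to logarithmic factors, how many layers efficient clustering requires in the worst case. The types need only be separated and of comparable frequency. Their communities are arbitrary, and $M$ may be any power of $n$.

If a layer has about $N\le n$ edges and the types are assortative, the answer is
$$M^2\max_{k\ge1}\big(\min\{n,M^{1/(k-1)}\}/N\big)^k .$$
Without assortativity, $n$ and $N$ are replaced by $n^2$ and $N^2$. Above these thresholds, a new polynomial-time algorithm clusters all layers exactly, with no initialization and no conditioning assumptions. Below them, low-degree polynomials fail, even with two communities per layer. It follows that low rank within layers does not by itself reduce the worst-case number of layers, whereas assortativity does.

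## 1 Introduction

Many data sets consist of networks on a common set of nodes, such as brain networks of different patients or trade networks of different goods. These networks, called layers, seldom share a single community structure. It is more realistic to divide them into types, each with its own communities (Stanley et al., 2016). When a layer is too sparse to reveal its communities, layers of the same type must be pooled, so the types have to be found first.

Jing et al. (2021) analyzed this problem in the Mixture Multilayer Stochastic Block Model (MMLSBM) with a regularized Tucker decomposition, TWIST. Fan et al. (2022) proposed an alternating minimization algorithm, ALMA, which also uses the low rank of each layer and allows more layers than nodes. Later work obtained optimal error exponents (Lyu et al., 2023), layer-specific connectivity matrices (Pensky, 2025) and layer-specific sparsity (Wang et al., 2026).

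The guarantees for TWIST and ALMA require few types in a favorable relative position. For ALMA, the probability matrices must be linearly independent and well conditioned, two tangent spaces must be transversal, and a warm start must be available. This leaves two questions open. How many layers does an efficient method need if the types are merely different from each other? How much is the structure within a layer worth?

The present paper answers both questions.

First, we give a polynomial-time algorithm that exactly clusters every separated mixture, with polynomially many types (Theorem 1). The types may share communities, be linearly dependent, or outnumber the entries of an adjacency matrix.

Second, we prove a low-degree lower bound that matches the algorithm up to logarithmic factors at every polynomial growth rate of $M$ (Theorem 2).

Third, we find that two-community block models are as hard as mixtures of arbitrary independent-edge graphs. Assortative models, with any number of communities, are easier by a power of $n$ whenever $M$ is polynomially smaller than $n$ (Corollary 2).

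The algorithm builds on two ideas of Liu and Li (2022) for Gaussian mixtures: learning the span of tensor powers of the means one order at a time, and testing the difference of two samples against such a span. Their sample size is a large polynomial. Our main new step intersects all subspaces of the previous order before estimating the next one. The strong subadditivity of quantum entropy bounds the dimension of this intersection, and the bound is exactly what the lower bound requires.

Our concern is the number of layers. The running time is a polynomial of high degree, and the algorithm is not offered as a practical substitute for ALMA.

Section 2 introduces the model and Section 3 the algorithm. Section 4 states the guarantees, and Section 5 compares them with earlier work. All proofs are in Section 6, the Appendix.

## 2 Model framework

Let $P_1,\dots,P_M$ be symmetric $n\times n$ matrices with entries in $[0,p]$. Let $z:[L]\to[M]$ assign a type to each layer, and let $L_m$ be the number of layers of type $m$. We observe adjacency matrices $A_1,\dots,A_L$ with independent entries
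$$A_l(i,j)\sim\mathrm{Bernoulli}\big(P_{z(l)}(i,j)\big),\qquad i<j .$$
The MMLSBM is the case $P_m=\Theta_mB_m\Theta_m^T$, where $\Theta_m$ is a membership matrix and $B_m$ is a connectivity matrix. Between-layer clustering recovers the partition defined by $z$. Within-layer clustering recovers the partitions defined by the $\Theta_m$.

Put $N=n^2p$, the order of the number of edges in a layer. For $g\in\{1,2\}$, define
$$L_g^*=M^2\max_{k\ge1}\left(\frac{\min\{n^g,\;M^{1/(k-1)}\}}{N^g}\right)^{k},\tag{2.1}$$
where the minimum is $n^g$ for $k=1$. The value $g=1$ will correspond to assortative mixtures and $g=2$ to general ones.

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. All projectors are orthogonal. For objects $y_a$ indexed by $a\in I$, we put $y_I=\bigotimes_{a\in I}y_a$. An operator on some factors of a tensor product acts as the identity on the others.

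The positive constants $c,C$ depend only on the constants $c_0,\delta$ of Section 4.1 and may change from line to line. We write $x\lesssim y$ if $x\le y\log^Cn$. Throughout, $n$ is sufficiently large.

## 3 Intersected Projections Algorithm (IPA)

The algorithm is given $p,M,g,c_0,\delta$. For each pair of layers $l,l'$, it decides whether $z(l)=z(l')$ by the majority of $\lceil\log^2n\rceil$ votes.

Let $s$ be the least integer with $N^s\ge nM^4$. Draw at random $s\lceil\log^2n\rceil$ disjoint blocks of nodes, each of size $n_1=\lfloor n/(s\lceil\log^2n\rceil)\rfloor$. Each vote uses its own blocks $V_1,\dots,V_s$. Split the layers other than $l,l'$ at random into $s$ batches of size $J=\lfloor(L-2)/s\rfloor$. For a large constant $C_0$, set
$$q=\binom{n_1}{2},\quad \nu=\frac1{pq},\quad \epsilon=\log^{-C_0}n,\quad \tau=\frac\epsilon M,\quad \theta=\frac{\log^2n}{J\tau}.$$

Let $x_{j,a}\in\mathbb R^q$ list the edge indicators of layer $j$ inside $V_a$, divided by $p\sqrt q$. Define a symmetric matrix $Y_{j,a}$ as follows.

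- If $g=1$, it is $A_j[V_a,V_a]/(n_1p)$ with every diagonal entry replaced by $1/n_1$.
- If $g=2$, it is $x_{j,a}x_{j,a}^T$ with every diagonal entry replaced by $1/q$.

The function $\psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$ is applied to symmetric matrices through their eigenvalues, as in Minsker (2018).

**Algorithm 1 (one vote).**

1. Put $T_\emptyset=1$. For $k=1,\dots,s$ and each $I\subseteq[s]$ of size $k$, construct a matrix $T_I$ by steps 2–4. Let $\Pi_I$ be the projector onto its range.
2. *Intersect.* If $k=1$, let $R=\mathrm{Id}$. Otherwise, let $R$ be the spectral projector of $\sum_{a\in I}(\mathrm{Id}-\Pi_{I\setminus a})$ for the interval $[0,1/\log n]$.
3. *Split.* If $g=1$, use the single piece $R_0=R$. If $g=2$, consider
$$F=R\Big(\sum_{\emptyset\ne H\subseteq I}\nu^{|H|}T_{I\setminus H}\Big)R$$
on the range of $R$. Let $R_0$ be its spectral projector for $[0,\tau]$, and $R_i$, $i\ge1$, that for $(2^{i-1}\tau,2^i\tau]$.
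4. *Estimate.* Compute $\widehat\Sigma_i=(J\theta)^{-1}\sum_j\psi(\theta R_iY_{j,I}R_i)$, summing over batch $k$. Obtain $T^{(i)}$ by setting its eigenvalues below $4\tau$ to zero. Put $T_I=\sum_iT^{(i)}$.
5. If $g=2$, let $E_I$ be the range of $\Pi_I$. If $g=1$, let $E_I$ be the image of the space of matrices $\{\Pi_IZ\Pi_I\}$ under the map that, in each factor, lists the entries above the diagonal and multiplies them by $n_1/\sqrt q$. Put $E_\emptyset=\mathbb R$ and $E=\sum_{I\subseteq[s]}E_I\otimes E_{[s]\setminus I}$.
6. Vote "different" if the projection of $v=\bigotimes_{a=1}^s(x_{l,a}-x_{l',a})$ onto $E$ has norm at least $(\delta/2)^s/2$.

One case is handled by an ordinary spectral method instead. Suppose that $g=2$ and $\nu<\tau$. Let $X_1,X_2\in\mathbb R^{J\times q}$ have the rows $x_{j,1}^T$ from batches 1 and 2. Let $\widehat\Pi$ project onto the top $M$ left singular vectors of $X_1X_2^T$. Vote "different" if
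$$\|\widehat\Pi X_1(x_{l,1}-x_{l',1})\|^2\ge J/(M\log n).\tag{3.1}$$

## 4 Theoretical guarantees

### 4.1 Assumptions

Fix $c_0\in(0,1/2]$ and $\delta\in(0,1/3]$, both arbitrarily small.

**(C1)** $n^{c_0}\le N\le n$ and $2\le M\le L\le n^{1/c_0}$.

**(C2)** $c_0L/M\le L_m\le L/(c_0M)$ for all $m$.

**(C3)** $\sum_{i<j}\big(P_m(i,j)-P_{m'}(i,j)\big)^2\ge\delta^2p^2\binom n2$ for all $m\ne m'$.

The condition $N\le n$ says that expected degrees are at most one. Let $\mathcal C_2$ be the class of models satisfying (C1)–(C3). Let $\mathcal C_1\subset\mathcal C_2$ be the *assortative* class, in which every $P_m$ is positive semidefinite. For the MMLSBM, this means $B_m\succeq0$. Neither class restricts the rank of $P_m$.

### 4.2 Exact between-layer and within-layer clustering

**Theorem 1.** *There is a constant $C$ such that the following holds for $g\in\{1,2\}$. If $L\ge L_g^*\log^Cn$, then for every model in $\mathcal C_g$, IPA recovers the partition of the layers exactly with probability at least $1-1/n$. It uses at most $n^C$ arithmetic operations.*

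**Corollary 1.** *Suppose, in addition, that the model is an MMLSBM whose communities have at least $c_0n$ nodes each, and that columns of $P_m$ from different communities are at distance at least $\delta p\sqrt n$. Then all communities of all types are recovered exactly in polynomial time, with probability at least $1-2/n$.*

**Sketch of the proof.** The order-$k$ moment matrix of the mixture gives each type weight about $1/M$, so it has to be estimated to accuracy about $1/M$. Inside a known subspace of dimension $r$, the pure noise term makes this cost about $M^2r/N^{gk}$ layers.

The whole space has dimension at most $n^{gk}$. However, the order-$k$ tensors nearly lie in each of the $k$ subspaces supplied by order $k-1$. The next lemma shows that the approximate intersection of these subspaces has dimension at most about $M^{k/(k-1)}$, whatever the geometry of the types. These two bounds on $r$ give (2.1).

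**Lemma 1.** *Let $\mathbb H=\mathbb H_1\otimes\dots\otimes\mathbb H_k$, with $k\ge2$, and let $r_0\ge1$. For each $a$, let $\Pi_a$ be a projector of rank at most $r_0$ on $\bigotimes_{b\ne a}\mathbb H_b$. The spectral projector $R$ of $\sum_a(\mathrm{Id}-\Pi_a)$ for $[0,\eta]$ satisfies*
$$\operatorname{rank}R\le\big(2r_0(\dim\mathbb H)^\eta\big)^{k/(k-1)}.$$

This is a robust form of the quantum Loomis–Whitney inequality (see Berta et al., 2023).

### 4.3 A matching lower bound

We use the low-degree framework (Schramm and Wein, 2022). Failure of polynomials of degree much larger than $\log n$ is standard evidence against polynomial-time algorithms. The theorem is unconditional, but it concerns polynomials rather than all algorithms.

**Theorem 2.** *Let $g\in\{1,2\}$ divide $M$. Assume (C1), $N\le n^{1-c_0}$, $M\ge n^{c_0}$ and $L\ge M\log^2n$. There are constants $c,C$ such that, if*
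$$1\le D\le n^c\qquad\text{and}\qquad L\le L_g^*/(D\log n)^C,$$
*then there are priors $\mathbb P_0,\mathbb P_1$ on two-community MMLSBMs with the following properties.*

*(a) Under both priors, the model lies in $\mathcal C_g$ with probability $1-o(1)$. Layers 1 and 2 have different types under $\mathbb P_0$ and the same type under $\mathbb P_1$.*

*(b) Every polynomial $f$ of degree at most $D$ in the entries of $A_1,\dots,A_L$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le\sqrt{\mathrm{Var}_0f}\,/\log n .$$

For $D=\lceil\log^2n\rceil$, Theorems 1 and 2 match up to a power of $\log n$. In terms of exponents, they read as follows.

**Corollary 2.** *Let $N=n^{\beta+o(1)}$, $M=n^{\mu+o(1)}$ and $L=n^{\lambda+o(1)}$, with $0<\beta<1$, $\lambda>\mu>0$ and $M$ divisible by $g$. For $c_0$ small enough, put*
$$\lambda_g=2\mu+\max_{k\ge1}\,k\Big(\min\Big\{g,\frac{\mu}{k-1}\Big\}-g\beta\Big).$$
*If $\lambda>\lambda_g$, every model in $\mathcal C_g$ is clustered exactly in polynomial time, with probability $1-o(1)$. If $\lambda<\lambda_g$, the conclusion of Theorem 2 holds with $D$ a positive power of $n$.*

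### 4.4 Discussion of theoretical guarantees

The first pieces of the thresholds are:

| Class | Range of $M$ | Number of layers |
|---|---|---|
| assortative | $M\le n$ | $\max\{M^2n/N,\ M^4/N^2\}$ |
| assortative | $n\le M\le n^2$ | $\max\{M^2n^2/N^2,\ M^{7/2}/N^3\}$ |
| general | $M\le n^2$ | $\max\{M^2n^2/N^2,\ M^4/N^4\}$ |
| general | $n^2\le M\le n^4$ | $\max\{M^2n^4/N^4,\ M^{7/2}/N^6\}$ |

**Remark 1 (The value of structure within a layer).** For $g=2$, Theorem 1 allows arbitrary matrices $P_m$, while Theorem 2 uses block matrices of rank two. Thus neither low rank nor block structure lowers the worst-case threshold. Assortativity does: for $M\le n$,
$$L_1^*/L_2^*=\max\{N/n,\ M^2/n^2\}.$$

**Remark 2 (Shared communities).** The transversality assumption of Fan et al. (2022) fails when all types have the same communities. Theorem 1 covers this case whenever (C3) holds.

**Remark 3 (Scope).** We do not determine the threshold when $\delta\to0$ or $N=n^{o(1)}$. The lower bound is a worst-case statement, and particular configurations of types can be easier.

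## 5 Comparison with existing results

### 5.1 Multilayer networks

With a bounded number of communities per type, Theorem 1 of Fan et al. (2022) requires a warm start and
$$np\min(n,L)\ge C\kappa_0^{12}(1-\kappa_H)^{-4}M^6\log^6(n+L).$$
Here $\kappa_0$ is the condition number of the Gram matrix of the types, and $\kappa_H$ measures transversality. This forces $M\le N^{1/6}$, however many layers are observed. Under their other assumptions, bounded $\kappa_0$ implies (C3).

The guarantee for TWIST requires $L\le n$ and well-conditioned memberships. It also needs $Lnp$ of order at least $M^3$ when the combined membership matrix has rank of order $M$. In the assortative class, Theorem 1 needs only $Lnp\ge M^2\log^Cn$ for all $M\le\sqrt{nN}$, and it continues to every polynomial $M$. Outside that class, the earlier results may need fewer than $L_2^*$ layers, since they assume more.

For bounded $M$, the threshold $L_2^*$ corresponds to $np\sqrt L\asymp1$. This is the barrier found by Lei et al. (2024) for shared communities. Pensky (2025) attains it for layer clustering when the latent positions are random.

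### 5.2 Mixture models and low-degree bounds

The closest results concern Gaussian mixtures. Carpentier and Verzelen (2026a) prove a low-degree bound when the dimension is at least the number of components. They attain it for a particular prior and conjecture that it is attainable for all separated means. With dimension $n^2$ and squared separation $N$, their expression is the third row of our table. Theorem 1 proves the analogue of that conjecture for random graphs under (C1)–(C3), and it also covers more components than dimensions.

Carpentier and Verzelen (2026b, 2026c) study low-degree complexity in the latter regime, including for random centers. Wein (2023) showed that random overcomplete tensors are low-degree hard to decompose. Theorem 2 rests on the same phenomenon. Its proof uses the dual certificates of Sohn and Wein (2025), which we construct by passing from natural to mean parameters in an exponential family.

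Intersections of tensor subspaces were used by Hopkins et al. (2019) to decompose tensors whose components satisfy a conditioning assumption. Lemma 1 needs no such assumption.

## 6 Appendix

### 6.1 Proof of Theorem 1

We use two more lemmas, proved in Section 6.4. The first is the estimator of Minsker (2018), with its conclusion kept in the semidefinite order.

**Lemma 2.** *Let $Z_1,\dots,Z_J$ be independent symmetric $r\times r$ matrices with finite second moments, and let $\theta,u>0$. With probability at least $1-2re^{-u}$,*
$$\pm\frac1J\sum_j\Big(\frac{\psi(\theta Z_j)}\theta-\mathbb EZ_j\Big)\preceq\frac\theta{2J}\sum_j\mathbb EZ_j^2+\frac u{J\theta}\mathrm{Id}.$$

For $z(j)=m$, put $\mu_{m,a}=\mathbb Ex_{j,a}$ and $\rho_{m,a}=\mathbb EY_{j,a}$. The coordinates of $x_{j,a}$ are independent, with means in $[0,q^{-1/2}]$ and variances at most $\nu$.

The matrix $\rho_{m,a}$ has trace one. It is a nonnegative diagonal matrix plus either $P_m[V_a,V_a]/(n_1p)$, if $g=1$, or $\mu_{m,a}\mu_{m,a}^T$, if $g=2$. In both cases, $0\preceq\rho_{m,a}\preceq\mathrm{Id}$.

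**Lemma 3.** *Let $z(j)=m$, and let $R$ be a fixed projector of rank $r$. If $g=1$, then*
$$\|\mathbb E\,Y_{j,I}RY_{j,I}\|\le C\max_{0\le h\le|I|}\nu^h\min(n_1^h,r).$$
*If $g=2$, then, with $S_{m,a}=\rho_{m,a}+\nu\,\mathrm{Id}$,*
$$\mathbb E\,Y_{j,I}RY_{j,I}\preceq C\operatorname{tr}(RS_{m,I})\,S_{m,I}.$$

We assume $L\ge\epsilon^{-5}L_g^*$. The constants in the estimates below do not depend on $C_0$, which is chosen last. By (C1), $2\le s\le C$ and $\nu\lesssim1/N$. All matrices in the algorithm therefore have polynomial size.

**Step 1: Reduction to one vote.** Swapping one node of $V_a$ changes $\|\mu_{m,a}-\mu_{m',a}\|^2$ by at most $C/n_1$. By (C3) and the bounded differences inequality for random subsets,
$$\|\mu_{m,a}-\mu_{m',a}\|\ge\delta/2\quad\text{for all blocks and all }m\ne m',\tag{6.1}$$
except with probability $o(1/n)$. Since $L/M\ge\epsilon^{-5}$, with the same probability every batch, for every pair, has between $cJ/M$ and $CJ/M$ layers of each type.

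Condition on such blocks and batches. The votes on a pair use disjoint sets of edges, so they are independent. It suffices to show that each vote is correct with probability $1-o(1)$, uniformly. The majority then errs with probability at most $e^{-c\log^2n}$, and a union bound over pairs finishes the proof.

Until Step 6, assume that $g=1$ or $\nu\ge\tau$. Put $\Sigma_I=M^{-1}\sum_m\rho_{m,I}$. We show by induction on $k=|I|$ that, with probability $1-o(1)$,
$$\operatorname{tr}T_I\le C,\qquad\operatorname{rank}T_I\le C/\tau,\qquad\Sigma_I\preceq(\log n)^C\,(T_I+\tau\,\mathrm{Id}).\tag{6.2}$$
This holds for $I=\emptyset$. Condition on the batches before batch $k$, and assume (6.2) for all smaller sets.

**Step 2: The intersection.** Let $k\ge2$. Since $\Sigma_I\preceq\Sigma_{I\setminus a}\otimes\mathrm{Id}$, (6.2) gives
$$\|\Sigma_I^{1/2}(\mathrm{Id}-\Pi_{I\setminus a})\Sigma_I^{1/2}\|=\|(\mathrm{Id}-\Pi_{I\setminus a})\Sigma_I(\mathrm{Id}-\Pi_{I\setminus a})\|\lesssim\tau .$$
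By definition, $\mathrm{Id}-R\preceq\log n\sum_a(\mathrm{Id}-\Pi_{I\setminus a})$. Hence
$$\|(\mathrm{Id}-R)\Sigma_I(\mathrm{Id}-R)\|\lesssim\tau,\tag{6.3}$$
which is trivially true for $k=1$ as well. For $k\ge2$, Lemma 1 with $\eta=1/\log n$ gives
$$r:=\operatorname{rank}R\le C\tau^{-k/(k-1)}.\tag{6.4}$$

Let $q_g\le n^g$ be the order of the matrix $Y_{j,a}$, and define
$$\mathcal V=\max\Big\{1,\ \max_{1\le h\le k}\nu^{gh}\min(q_g^h,r)\Big\}.$$
For $2\le h\le k$, (6.4) implies $r\le C\epsilon^{-2}M^{h/(h-1)}$. Also $L_g^*\ge M^2$. Comparing with (2.1), we obtain
$$\mathcal V\lesssim\epsilon^{-2}L_g^*/M^2,\qquad\text{and therefore}\qquad\mathcal V/(J\tau^2)\lesssim\epsilon.\tag{6.5}$$

**Step 3: The variance.** Fix a piece $R_i$. For $j$ in batch $k$, put $Z_j=R_iY_{j,I}R_i$, and let $\Sigma'=J^{-1}\sum_j\mathbb EZ_j$. Since the batch is balanced, $cR_i\Sigma_IR_i\preceq\Sigma'\preceq CR_i\Sigma_IR_i$. We claim that
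$$J^{-1}\sum_j\mathbb EZ_j^2\preceq(\log n)^C\,\mathcal V\,(\Sigma'/\tau+R_i).\tag{6.6}$$
For $g=1$, this is immediate from Lemma 3.

For $g=2$, let $r_i=\operatorname{rank}R_i$ and $t_i=\max_m\operatorname{tr}(R_iS_{m,I})$. Expanding $S_{m,I}=\sum_{H\subseteq I}\nu^{|H|}\rho_{m,I\setminus H}$ gives
$$t_i\le C\max_{0\le h\le k}\nu^h\min(q^h,r_i)\le C\sqrt{\mathcal Vr_i}.$$
We have $r\le C\mathcal V/\tau^2$. For $k\ge2$, this follows from (6.4). For $k=1$, it follows from $r=q\le\mathcal V/\nu^2$ and $\nu\ge\tau$. Thus $t_i\tau\le C\mathcal V$.

Next, the trace bound in (6.2) gives $\|RT_{I\setminus H}R\|_F^2\le C\min(q^{|H|},r)$, so $\|F\|_F^2\le C\mathcal V$. Hence $(2^i\tau)^2r_i\le C\mathcal V$ for $i\ge1$. Consequently, $t_i2^i\tau\le C\mathcal V$ for every $i\ge0$.

By Lemma 3 and (6.2),
$$J^{-1}\sum_j\mathbb EZ_j^2\preceq Ct_i\,R_i\Big(\sum_{H\subseteq I}\nu^{|H|}\Sigma_{I\setminus H}\Big)R_i\preceq Ct_i\Sigma'+(\log n)^Ct_i2^i\tau R_i .$$
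This proves (6.6).

**Step 4: Completing the induction.** Apply Lemma 2 on the range of $R_i$ with $u=\log^2n$. By (6.5) and (6.6), for large $C_0$,
$$\tfrac12\Sigma'-2\tau R_i\preceq\widehat\Sigma_i\preceq\tfrac32\Sigma'+2\tau R_i .$$
The left inequality gives $\Sigma'\preceq2T^{(i)}+12\tau R_i$. The right one gives
$$\operatorname{tr}T^{(i)}\le\tfrac32\operatorname{tr}\Sigma'+2\tau\operatorname{rank}T^{(i)}\le\tfrac32\operatorname{tr}\Sigma'+\tfrac12\operatorname{tr}T^{(i)}.$$
Thus $\operatorname{tr}T^{(i)}\le C\operatorname{tr}(R_i\Sigma_I)$, and summing over $i$ gives $\operatorname{tr}T_I\le C$. The nonzero eigenvalues of $T_I$ are at least $4\tau$, so its rank is at most $C/\tau$.

There are at most $C\log n$ nonzero pieces. By the Cauchy–Schwarz inequality,
$$\Sigma_I\preceq C\log n\Big(\sum_iR_i\Sigma_IR_i+(\mathrm{Id}-R)\Sigma_I(\mathrm{Id}-R)\Big).$$
Together with (6.3), this proves (6.2).

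**Step 5: The vote.** Since $\rho_{m,I}\preceq M\Sigma_I$, (6.2) yields
$$\|(\mathrm{Id}-\Pi_I)\rho_{m,I}^{1/2}\|^2\lesssim\epsilon\quad\text{for every }m.$$
For $g=2$, we have $\mu_{m,I}\mu_{m,I}^T\preceq\rho_{m,I}$, so $\mathrm{dist}(\mu_{m,I},E_I)\lesssim\sqrt\epsilon$.

For $g=1$, the identity $\|\rho_{m,I}^{1/2}\|_F=1$ gives $\|\rho_{m,I}-\Pi_I\rho_{m,I}\Pi_I\|_F\lesssim\sqrt\epsilon$. The map in step 5 of Algorithm 1 has norm at most $C$ and sends $\rho_{m,I}$ to $\mu_{m,I}$, so the same distance bound holds. For large $C_0$, these distances are $o(1)$.

In both cases, $\dim E\le C\tau^{-4}$, and $E$ is independent of layers $l,l'$. Let $\Pi_E$ be its projector.

If $z(l)=z(l')$, then $v$ is centered, with covariance at most $(2\nu)^s\mathrm{Id}$. By the choice of $s$,
$$\mathbb E\|\Pi_Ev\|^2\le C\tau^{-4}\nu^s=o(1).$$

If $z(l)=m\ne m'=z(l')$, then
$$\mathbb Ev=\bigotimes_a(\mu_{m,a}-\mu_{m',a})=\sum_{I\subseteq[s]}(-1)^{s-|I|}\mu_{m,I}\otimes\mu_{m',[s]\setminus I}.$$
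This vector is within $o(1)$ of $E$, and its norm is at least $(\delta/2)^s$ by (6.1). The covariance of $v$ is at most $C\nu\,\mathrm{Id}$. Chebyshev's inequality in the direction $\Pi_E\mathbb Ev$ shows that $\|\Pi_Ev\|\ge(\delta/2)^s-o(1)$ with probability $1-o(1)$. The vote is therefore correct with probability $1-o(1)$ in both cases.

**Step 6: The case $g=2$, $\nu<\tau$.** Now $M\nu<\epsilon$. Put $W_i=X_i-\mathbb EX_i$. Its entries are independent, have variance at most $\nu$, and are bounded by $b=\nu\sqrt q$. Since $b^2\lesssim n^2/N^2\le L_2^*/M^2$, we have $b^2\le\epsilon^2J/M^2$.

For a fixed matrix $Z$ of polynomial size with rows $Z_e$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$\|W_iZ\|\lesssim\sqrt\nu\,\big(\|Z\|_F+\sqrt J\|Z\|\big)+b\max_e\|Z_e\|,\tag{6.7}$$
except with probability smaller than any power of $1/n$.

Let $Q$ project onto the span of the $\mu_{m,1}$. By (6.7), $\|W_1\|\lesssim\sqrt{\nu(q+J)}$, and each column of $W_1(\mathrm{Id}-Q)$ has norm $\lesssim\sqrt{\nu J}+b$. Applying (6.7) to $W_2$, conditionally on $W_1$, gives
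$$\|X_1X_2^T-X_1QX_2^T\|=\|W_1(\mathrm{Id}-Q)W_2^T\|\lesssim b\sqrt J+\nu J+b^2\lesssim\epsilon J/M .$$
Since $X_1QX_2^T$ has rank at most $M$, it follows that
$$\|(\mathrm{Id}-\widehat\Pi)X_1QX_2^T\|\lesssim\epsilon J/M.\tag{6.8}$$

Write $x_{l,1}-x_{l',1}=y+w$, where $y$ is the mean. Conditionally on the batches,
$$\mathbb E\|\widehat\Pi X_1w\|^2\le2\nu\|\widehat\Pi X_1\|_F^2\le4\nu\big(J+M\|W_1\|^2\big)\lesssim\epsilon J/M.\tag{6.9}$$
If the types agree, then $y=0$, and (3.1) fails with probability $1-o(1)$.

If the types differ, then $\delta/2\le\|y\|\le1$. Averaging over the two types in batch $i$ gives $y=(\mathbb EX_i)^Tu_i$ with $\|u_i\|^2\le CM/J$. Since $\mathbb E\|W_1y\|^2\le\nu J\le\epsilon J/M$, with probability $1-o(1)$ we have
$$\|X_1y\|\ge\|y\|^2/\|u_1\|-\|W_1y\|\ge c\sqrt{J/M}.$$
Moreover, $X_1y=X_1QX_2^Tu_2-X_1QW_2^Tu_2$. The last term has mean squared norm at most $\nu\|u_2\|^2J(1+M\nu)\le C\epsilon$. With (6.8), this gives $\|(\mathrm{Id}-\widehat\Pi)X_1y\|=o(\sqrt{J/M})$ with probability $1-o(1)$. By (6.9), condition (3.1) then holds with probability $1-o(1)$. ∎

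### 6.2 Proof of Corollary 1

We use the projection argument of McSherry (2001). By Theorem 1, it suffices to analyze the true groups of layers. Split group $m$ into $\lceil\log^2n\rceil$ pairs of batches of equal size $J'$. Since $L_g^*\ge M^2/(np)$, we have $J'np\ge\log^2n$.

Let $\bar A,\bar A'$ be the averages over one pair of batches. Let $\Pi$ project onto the top $\lfloor1/c_0\rfloor$ singular vectors of $\bar A$. The matrix Bernstein inequality gives $\|\bar A-P_m\|=o(np)$ with probability $1-o(1)$. Since $\operatorname{rank}P_m\le1/c_0$, we get $\|(\mathrm{Id}-\Pi)P_m\|=o(np)$.

Each column of $P_m$ is repeated at least $c_0n$ times, so $\|(\mathrm{Id}-\Pi)P_me_i\|=o(p\sqrt n)$. Also,
$$\mathbb E\|\Pi(\bar A'-P_m)e_i\|^2\le Cp/J'+p^2=o(np^2).$$
Comparing $\|\Pi\bar A'(e_i-e_j)\|$ with $\delta p\sqrt n/2$ thus decides whether $i$ and $j$ share a community, with error probability $o(1)$. Take the majority over the pairs of batches, and a union bound over $i,j,m$. ∎

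### 6.3 Proof of Theorem 2

The symbols in this subsection are independent of those in Algorithm 1.

**Step 1: The priors.** Let $k$ attain the maximum in (2.1), and put $n_*=\min\{n,M^{1/(g(k-1))}\}$. Then $L_g^*=M^2(n_*/N)^{gk}$. Comparison with the term $k=1$ gives $(n_*/N)^k\ge n/N\ge n^{c_0}$. It follows that $k\le1+c_0^{-2}$ and $n_*/N\ge n^{c_0/k}$.

For a large constant $C_1$, put
$$\varepsilon=(D\log n)^{-C_1},\qquad n_0=\lfloor\varepsilon n_*/2\rfloor,\qquad M_0=M/g .$$
Divide the nodes into $n_0$ cells whose sizes differ by at most one. Draw $\sigma_1,\dots,\sigma_{M_0}$ independently and uniformly from $\{\pm1\}^{n_0}$.

For each $l\ge3$, draw $z_l$ uniformly from $[M_0]$. Let $\varsigma_l=1$ if $g=1$, and let $\varsigma_l$ be a uniform sign if $g=2$. All these draws are independent. Set $\varsigma_1=\varsigma_2=1$ and $z_1=1$. Set $z_2=2$ under $\mathbb P_0$ and $z_2=1$ under $\mathbb P_1$. The type of layer $l$ is $(z_l,\varsigma_l)$.

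An *edge* now means an unordered pair of cells $e=\{i,j\}$, with loops allowed. Write $\sigma^e=\sigma(i)\sigma(j)$. In layer $l$, two nodes whose cells form $e$ are joined with probability
$$\frac p2\Big(1+\frac{X_{l,e}}2\Big),\qquad X_{l,e}=\varsigma_l\sigma_{z_l}^e .$$

These are two-community block models, and they are assortative if $g=1$. For $c$ small enough, $n_0\ge N\ge n^{c_0}$. By Hoeffding's inequality, with probability $1-o(1)$ any two types differ by $p/2$ on at least a fraction $1/2-o(1)$ of the node pairs. This gives (C3), because $1/8>\delta^2$. Chernoff's inequality gives (C2). This proves (a).

Let $\gamma=C_2N/n_0^2$, for a large absolute constant $C_2$. With $c$ small and $C$ large in the theorem,
$$n_0\gamma\le\varepsilon,\qquad n_0^{g(k-1)}\le\varepsilon M_0,\qquad L(n_0\gamma)^{gk}\le\varepsilon^{gk}M_0^2.\tag{6.10}$$

**Step 2: Reduction to Gaussian noise.** The law of the data given $X$ is defined for every array of signs $X$. On this cube, $\bar f(X)=\mathbb E[f\mid X]$ is a multilinear polynomial of degree at most $D$.

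For $b=(l,e)$, let $\Lambda_b$ be the likelihood ratio of the corresponding observations under $-X_b$ relative to $X_b$. Put $\zeta_b=X_b(1-\Lambda_b)/2$. Given $X$, the $\zeta_b$ are independent and centered, and
$$\mathbb E[\zeta_b^2\mid X]\le(1+Cp)^{4n^2/n_0^2}-1\le\gamma .$$
For any set $B$ of indices, $\mathbb E[f\prod_{b\in B}\zeta_b\mid X]$ is the mixed derivative $\partial_B\bar f(X)$. By Bessel's inequality,
$$\mathbb E[f^2\mid X]\ge\sum_B\gamma^{-|B|}\big(\partial_B\bar f(X)\big)^2=\mathbb E[\bar f(Y)^2\mid X].$$
Here $Y=X+\gamma^{-1/2}\xi$, and $\xi$ has independent standard normal entries. Also $\mathbb E[\bar f(Y)\mid X]=\bar f(X)$.

It therefore suffices to find a random variable $u$ such that
$$\mathbb E_0u^2\le\log^{-2}n,\qquad\mathbb E_0[u\,\phi(Y)]=\mathbb E_1\phi(Y)-\mathbb E_0\phi(Y)\tag{6.11}$$
for every multilinear monomial $\phi$ of degree at most $D$. The Cauchy–Schwarz inequality, applied to $f-\mathbb E_0f$, then gives (b).

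**Step 3: A change of variables.** Let $\mathcal S$ consist of the nonempty sets of at most $2g(k-1)$ cells. Let $\mathcal B$ consist of the edge sets $\alpha$ such that $gk\le|\alpha|\le D$ and $g$ divides $|\alpha|$. A set in an exponent denotes the product over that set.

Introduce formal variables $\vartheta_S$ for $S\in\mathcal S$, $\vartheta_\alpha$ for $\alpha\in\mathcal B$, and $\eta_{1,e},\eta_{2,e}$ for each edge $e$. Give $\vartheta_\alpha$ weight $|\alpha|$, and give all other variables weight one. For a uniform $\sigma\in\{\pm1\}^{n_0}$, define
$$Q(\sigma)=\sum_{x\in\mathcal S\cup\mathcal B}\vartheta_x\sigma^x,\qquad\langle G\rangle=\frac{\mathbb E[G(\sigma)e^{Q(\sigma)}]}{\mathbb Ee^{Q(\sigma)}},\qquad W_l(\sigma)=\exp\Big(\sum_e\eta_{l,e}\sigma^e\Big).$$
For $S\in\mathcal S$ and $\beta\in\mathcal B$, put
$$h_S=\langle\sigma^S\rangle,\qquad h_\beta=\sum_{\alpha\in\mathcal B,\ \alpha\supseteq\beta}\vartheta_\alpha\langle\sigma^{\alpha\setminus\beta}\rangle .$$

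Each $h_x$ equals $\vartheta_x$ plus terms of strictly larger weight. For $h_S$, this uses the fact that $\mathcal S\ne\emptyset$ forces $k\ge2$, so that every $\vartheta_\alpha$ has weight at least two. Give $h_x$ the weight of $\vartheta_x$. The substitution is invertible, so there is a unique expansion
$$\Psi:=\frac{\langle W_1W_2\rangle}{\langle W_1\rangle\langle W_2\rangle}-1=\sum_{\mathbf a}\kappa_{\mathbf a}\,\mathbf a\tag{6.12}$$
in nonconstant monomials $\mathbf a$ of the variables $(\eta,h)$. Write $w(\mathbf a)$ for the weight of $\mathbf a$.

The *degree* of a cell in $\mathbf a$ is its total number of occurrences in the cell sets and edges that index the factors of $\mathbf a$. A loop counts twice.

**Lemma 4.** *If some cell has odd degree in $\mathbf a$, then $\kappa_{\mathbf a}=0$. If $w(\mathbf a)\le D$, then $|\kappa_{\mathbf a}|\le(CD)^{Cw(\mathbf a)}$.*

**Step 4: The certificate.** Consider the commutative algebra generated by the $\eta_{l,e}$, $l\le2$, of degree one, and by variables $t_{l,\alpha}$ of degree $|\alpha|$. Here $l\ge3$ and $\alpha$ is any nonempty edge set. Impose the relations $\eta_{l,e}^2=0$ and $t_{l,\alpha}t_{l,\alpha'}=0$, and set all monomials of degree above $D$ to zero. The coefficients of
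$$\mathcal G=\prod_{l\le2}\prod_e(1+\eta_{l,e}Y_{l,e})\ \prod_{l\ge3}\Big(1+\sum_\alpha t_{l,\alpha}Y_l^\alpha\Big)$$
are exactly the monomials $\phi$ in (6.11).

Averaging the factor of a layer $l\ge3$ over $\xi_l,\varsigma_l,z_l$ gives $1+v_l=e^{v_l}$, where
$$v_l=M_0^{-1}\sum_m\ \sum_{\alpha:\ g\text{ divides }|\alpha|}t_{l,\alpha}\,\sigma_m^\alpha .$$
An edge set in this sum that is not in $\mathcal B$ has at most $g(k-1)$ edges. For such a set, $\sigma^\alpha=\sigma^S$, where $S\in\mathcal S\cup\{\emptyset\}$ is its set of cells of odd degree.

For $\alpha\in\mathcal B$, substitute $\vartheta_\alpha=M_0^{-1}\sum_lt_{l,\alpha}$. For $S\in\mathcal S\cup\{\emptyset\}$, let $\vartheta_S$ be the sum of $M_0^{-1}\sum_lt_{l,\alpha}$ over these smaller sets $\alpha$ with $\sigma^\alpha=\sigma^S$. Monomials of weight above $D$ then vanish, and
$$\prod_{l\ge3}e^{v_l}=\prod_me^{\vartheta_\emptyset+Q(\sigma_m)}.$$
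With $Z=\mathbb Ee^{\vartheta_\emptyset+Q(\sigma)}$, the independence of the $\sigma_m$ gives
$$\mathbb E_0\mathcal G=Z^{M_0}\langle W_1\rangle\langle W_2\rangle,\qquad\mathbb E_1\mathcal G=Z^{M_0}\langle W_1W_2\rangle.\tag{6.13}$$

Take a monomial of weight at most $D$ with no repeated $\eta$, say
$$\mathbf a=\eta^B\,h_{S_1}\cdots h_{S_i}\,h_{\beta_1}\cdots h_{\beta_j}.$$
With $(x)_r$ denoting the falling factorial, define
$$u_{\mathbf a}=\frac{(\sqrt\gamma\,\xi)^B}{(M_0-2)_{i+j}}\sum_{\substack{m_1,\dots,m_i\in[M_0]\\ l_1,\dots,l_j\ge3}}\mathbf 1\{1,2,m_1,\dots,m_i,z_{l_1},\dots,z_{l_j}\text{ distinct}\}\prod_{a=1}^i\sigma_{m_a}^{S_a}\prod_{b=1}^j(\sqrt\gamma\,\xi_{l_b})^{\beta_b}.$$
The indicator forces the $l_b$ to be distinct. We claim that
$$\mathbb E_0[u_{\mathbf a}\mathcal G]=\mathbf a\cdot\mathbb E_0\mathcal G.\tag{6.14}$$

First integrate over $\xi$ and $\varsigma$. Layers 1 and 2 contribute $\eta^BW_1(\sigma_1)W_2(\sigma_2)$. Layer $l_b$ contributes
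$$\sum_{\alpha\in\mathcal B,\ \alpha\supseteq\beta_b}t_{l_b,\alpha}\,\sigma_{z_{l_b}}^{\alpha\setminus\beta_b}.$$
By the relations of the algebra, this may be multiplied by $e^{v_{l_b}}$ without changing it. Every other layer contributes $e^{v_l}$ after averaging over $z_l$.

Next, average over the $z_{l_b}$, which produces a factor $M_0^{-j}$. There are $(M_0-2)_{i+j}$ admissible values of $(m_1,\dots,m_i,z_{l_1},\dots,z_{l_j})$. For each of them, the expectation over the $\sigma_m$ factorizes into
$$\mathbb E_0\mathcal G\cdot\eta^B\prod_ah_{S_a}\prod_b\ \sum_{\alpha\in\mathcal B,\ \alpha\supseteq\beta_b}t_{l_b,\alpha}\langle\sigma^{\alpha\setminus\beta_b}\rangle .$$
This expression vanishes if two of the $l_b$ coincide, so the $l_b$ may be summed without restriction. With the factor $M_0^{-j}$, the sums produce $\prod_bh_{\beta_b}$. This proves (6.14).

By (6.12)–(6.14), the variable $u=\sum_{\mathbf a}\kappa_{\mathbf a}u_{\mathbf a}$ satisfies $\mathbb E_0[u\mathcal G]=\mathbb E_1\mathcal G-\mathbb E_0\mathcal G$. This is the identity in (6.11).

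**Step 5: The norm of the certificate.** Given the labels, distinct multilinear monomials in $(\sigma,\xi)$ are orthonormal. Each such monomial in $u_{\mathbf a}$ determines $\mathbf a$, and it occurs at most $i!\,j!$ times. Hence the $u_{\mathbf a}$ are orthogonal.

Let $r=|B|+\sum_b|\beta_b|$, so that $w=w(\mathbf a)=r+i$. The sum defining $u_{\mathbf a}$ has at most $M_0^iL^j$ terms, and $M_0\ge1/\varepsilon\ge2D+4$. Therefore
$$\mathbb E_0u_{\mathbf a}^2\le(4D)^{i+j}\,\gamma^rM_0^{-i}(L/M_0^2)^j .$$

If $\kappa_{\mathbf a}\ne0$, every cell present in $\mathbf a$ has degree at least two, by Lemma 4. So $\mathbf a$ involves at most $r+g(k-1)i$ cells. Once these cells are chosen, there are at most $(CD)^{Cw}$ monomials of weight $w$ on them. The total contribution to $\mathbb E_0u^2$ of the monomials with given $r,i,j$ is thus at most
$$(CD)^{Cw}\,(n_0\gamma)^{r-gkj}\Big(\frac{n_0^{g(k-1)}}{M_0}\Big)^i\Big(\frac{L(n_0\gamma)^{gk}}{M_0^2}\Big)^j\le(CD)^{Cw}\varepsilon^w .$$
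Here we used $r\ge gkj$ and (6.10). Summing over $i,j\le w$ and $w\ge1$ gives
$$\mathbb E_0u^2\le\sum_{w\ge1}\big((CD)^C\varepsilon\big)^w\le\log^{-2}n$$
for large $C_1$. This proves (6.11) and the theorem. ∎

### 6.4 Proofs of auxiliary lemmas

**Proof of Lemma 1.** Assume $R\ne0$, and put $\omega=R/\operatorname{rank}R$. For $I\subseteq[k]$, let $\omega^{(I)}$ be its partial trace over the factors outside $I$. Let $\mathrm H(I)=-\operatorname{tr}(\omega^{(I)}\log\omega^{(I)})$.

Strong subadditivity (Lieb and Ruskai, 1973) states that $\mathrm H(I\cup I')+\mathrm H(I\cap I')\le\mathrm H(I)+\mathrm H(I')$. In particular,
$$\mathrm H([k])-\mathrm H([k]\setminus a)\le\mathrm H([a])-\mathrm H([a-1]).$$
Summing over $a$ gives
$$(k-1)\log\operatorname{rank}R=(k-1)\,\mathrm H([k])\le\sum_a\mathrm H([k]\setminus a).$$

By the definition of $R$, the matrix $\omega^{([k]\setminus a)}$ has trace at most $\eta$ on the kernel of $\Pi_a$. Deleting its off-diagonal blocks with respect to $\Pi_a$ does not decrease its entropy. Therefore
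$$\mathrm H([k]\setminus a)\le\log2+\log r_0+\eta\log\dim\mathbb H .$$
The last two displays prove the lemma. ∎

**Proof of Lemma 2.** Let $G_j=\pm\psi(\theta Z_j)$. The scalar inequalities $e^{\pm\psi(x)}\le1\pm x+x^2/2$ and $\log y\le y-1$ give
$$\log\mathbb Ee^{G_j}\preceq\pm\theta\,\mathbb EZ_j+\theta^2\,\mathbb EZ_j^2/2 .$$
For a fixed symmetric matrix $H$, one has $\mathbb E\operatorname{tr}e^{H+G}\le\operatorname{tr}e^{H+\log\mathbb Ee^G}$ (Tropp, 2012, Corollary 3.3). Iterating this inequality yields
$$\mathbb E\operatorname{tr}\exp\sum_j\big(G_j-\log\mathbb Ee^{G_j}\big)\le r .$$
By Markov's inequality, $\sum_j(G_j-\log\mathbb Ee^{G_j})\preceq u\,\mathrm{Id}$ except with probability $re^{-u}$. Divide by $J\theta$ and combine the two signs. ∎

**Proof of Lemma 3.** Say that a random matrix $Y'$ dominates $Y$ if $\mathbb E\langle Y,U\rangle^2\le\mathbb E\langle Y',U\rangle^2$ for every matrix $U$. This is a semidefinite inequality between second-moment matrices, so it is preserved under tensor products of independent factors. Taking $U$ of rank one shows that it implies $\mathbb EYRY^T\preceq\mathbb EY'RY'^T$ for $R\succeq0$. Below, $G$ has independent standard normal entries, and we omit the indices $j,m,a$.

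Let $g=1$. Then $\mathbb E\langle Y,U\rangle^2\le\langle\rho,U\rangle^2+\nu\|U\|_F^2$, so $\rho+\sqrt\nu\,G$ dominates $Y$. Hence
$$\mathbb E\,Y_IRY_I\preceq\sum_{H\subseteq I}\nu^{|H|}\,\rho_{I\setminus H}(\operatorname{tr}_HR)\,\rho_{I\setminus H},$$
where $\operatorname{tr}_H$ is the partial trace. The claim follows from $\|\operatorname{tr}_HR\|\le\min(n_1^{|H|},r)$.

Let $g=2$, and put $w=x-\mu$. Then
$$\langle Y,U\rangle=\langle\rho,U\rangle+\sum_ew_e\sum_{e'\ne e}(U_{ee'}+U_{e'e})\mu_{e'}+\sum_{e<e'}w_ew_{e'}(U_{ee'}+U_{e'e}),$$
and the terms are orthogonal. We have $\mu_e^2\le1/q$ and $\|\rho-\mu\mu^T\|_F^2\le1/q$. Also $1/q\le\nu^2\le1$, because $np\le1$. It follows that
$$\mathbb E\langle Y,U\rangle^2\le C\big((\mu^TU\mu)^2+\nu\|U\mu\|^2+\nu\|U^T\mu\|^2+\nu^2\|U\|_F^2\big)\le C\operatorname{tr}(SUSU^T).$$
Thus $CS^{1/2}GS^{1/2}$ dominates $Y$. A tensor product $G_I$ of independent copies of $G$ satisfies $\mathbb E\,G_IZG_I^T=\operatorname{tr}(Z)\,\mathrm{Id}$, which gives the claim. ∎

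**Proof of Lemma 4.** Fix a cell $i$, and change the sign of every variable $\vartheta_x$ or $\eta_{l,e}$ in which $i$ has odd degree. The substitution $\sigma(i)\mapsto-\sigma(i)$ shows that $\Psi$ is unchanged, and that $h_x$ changes sign exactly when $\vartheta_x$ does. The uniqueness of (6.12) gives the first claim.

For the second claim, let $U$ be the set of cells in $\mathbf a$, so that $|U|\le2gkD$. Set to zero all variables $\vartheta,\eta$ that involve a cell outside $U$. Then every $h_x$ involving such a cell vanishes. We may therefore compute $\kappa_{\mathbf a}$ using only the cells in $U$.

Put $T=(|U|+1)^{2gk}$, which bounds both $|\mathcal S|$ and the number of edges. Let $\varrho=c/T^2$, with $c$ small. Regard the variables as complex numbers, with the norm
$$\|\vartheta\|_*=\max_x|\vartheta_x|\,\varrho^{-w(\vartheta_x)}.$$
If $\|\vartheta\|_*\le3$, then $|Q|\le3T\varrho+3((1+\varrho)^T-1)\le CT\varrho$. Hence $h$ is holomorphic on this ball, and $|\langle G\rangle|\le2\max|G|$. Summing over $\alpha\supsetneq\beta$, and expanding $e^Q$ to first order, gives
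$$|h_\beta-\vartheta_\beta|\le CT\varrho^{|\beta|+1},\qquad|h_S-\vartheta_S|\le\sum_{\alpha\in\mathcal B}|\vartheta_\alpha|+C(T\varrho)^2\le C(T\varrho)^2 .$$
For small $c$, the map $\mathcal E(\vartheta)=h(\vartheta)-\vartheta$ thus has norm at most $1/4$ on the ball of radius 3. By Cauchy's estimate, it is $1/4$-Lipschitz on the ball of radius 2.

For $\|y\|_*\le1$, the map $\vartheta\mapsto y-\mathcal E(\vartheta)$ is a contraction of the latter ball. Its iterates converge uniformly to a holomorphic inverse of $h$. Consequently, $\Psi$ is a holomorphic function of $(\eta,h)$ on the polydisc $|\eta_{l,e}|\le\varrho$, $\|h\|_*\le1$.

On this polydisc, $|W_l-1|\le CT\varrho$, so $|\Psi|\le1$. Cauchy's estimate now gives $|\kappa_{\mathbf a}|\le\varrho^{-w(\mathbf a)}\le(CD)^{Cw(\mathbf a)}$. ∎
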